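\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\lstar}{\ell^\star}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=1pt,topsep=2pt}

\title{Optimal Memory for Betting Tests with Bounded Payoffs:\\ A Tight Time--Space Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
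Portfolio tests with Robbins-type priors reject a false bounded mean in minimax-optimal expected time, but their exact implementation stores an amount of data that grows with the sample. How much of this memory is needed? We study randomized tests with time-invariant transitions, so that any clock is charged to the memory. Let $\alpha$ be the error probability, let $\ell$ be the optimal growth rate of an alternative near the null, and set $S:=(\ln(1/\alpha)+\ln\ln(1/\ell))/\sqrt{\ell}$. For each small $\epsilon$ and all sufficiently small $\alpha$, we construct a test whose expected time is at most $1+\epsilon$ times the minimax benchmark at every bounded alternative. In expectation, it uses $O(S/\epsilon)$ states when the variance is bounded below, and $O(S\ln(1/\ell)/\epsilon)$ states in general. We prove matching worst-case lower bounds over ranges of small growth rates. The first holds for all tests in this model that are valid for i.i.d.\ data. The second holds when $\ln(1/\ell)$ is at most of order $1/\alpha$, for tests that are valid under the conditional-mean null even if their state is public. With no constraint on time, order $S$ states are necessary and sufficient, so both extra factors are the price of speed.
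\end{abstract}

\section{Introduction}
\label{sec:intro}

A sequential test spends two resources: the observations it reads and the memory it carries from one observation to the next. For tests of a bounded mean, the first cost is now known with its exact leading constant. This paper is about the second.

Let $X_1,X_2,\ldots\in[0,1]$, and consider the null hypothesis that their mean is $\mu_0$. A bet $\beta$ multiplies the wealth by $1+\beta(X_n-\mu_0)$. Under an alternative law $Q$, let $\beta_Q^\star$ be the bet with the largest expected log return, and let $\lstar_Q$ be that return. \citet{Orabona26} proved that mixing fixed bets with a suitable prior gives a level-$\alpha$ test whose expected rejection time is asymptotic to
\begin{equation}
\label{eq:B}
B_\alpha(Q):=\frac{\ln(1/\alpha)+\LL(|\beta_Q^\star|)}{\lstar_Q},
\qquad \LL(x):=\ln\max\{1,\ln(1/x)\},
\end{equation}
uniformly in $Q$ as $\alpha\to0$. He also showed that $B_\alpha$ is the minimax time over ranges of small oracle bets. So, the leading term of the time cannot be improved uniformly.

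The memory is a different matter. For a horizon of $T$ observations, the algorithm in \citet[Section~6]{Orabona26} stores $O(T\ln^2T)$ real numbers, and its guarantee assumes exact arithmetic. Hence, we ask \emph{how few memory states are enough to reject within a factor $1+\epsilon$ of $B_\alpha(Q)$ at every alternative}.

We use the model of \citet{HellmanC70}, in which a test is a randomized machine with time-invariant transitions, but we allow countably many states. The answer is expressed through a second benchmark,
\begin{equation}
\label{eq:S}
S_\alpha(Q):=\frac{\ln(1/\alpha)+\LL(\lstar_Q)}{\sqrt{\lstar_Q}}\,.
\end{equation}
For fixed $\epsilon$ and small $\alpha$, Theorem~\ref{thm:upper} gives a single machine with expected time at most $(1+\epsilon)B_\alpha(Q)$ for all $Q$. It uses $O(S_\alpha(Q)/\epsilon)$ states when the variance is bounded below. Vanishing variance costs at most a further factor $\ln(e+1/\lstar_Q)$. As $\lstar_Q\to0$, this is about half the number of bits needed just to count the observations.

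Our main result, Theorem~\ref{thm:lower}, shows that this is as far as one can go. For small $\epsilon$ and $\alpha$, every valid machine that is this fast needs $\Omega(S_\alpha(Q)/\epsilon)$ states at some nondegenerate alternative in each range $e^{-2R}\leq\lstar_Q\leq e^{-R}$ with $R$ large. The logarithmic factor is also necessary if $R\leq1/\alpha$ and the machine is valid under the conditional-mean null with its state public. In both settings, the worst-case number of bits is thus determined up to an additive constant. The logarithmic factor comes from a distinction stressed by \citet{Orabona26}: once the variance can vanish, the growth rate no longer determines the scale of the oracle bet.

Finally, Theorem~\ref{thm:slow} shows that order $S_\alpha(Q)$ states are necessary and sufficient when time is free. In particular, no family of machines has both the optimal leading constant in time and the optimal order of memory (Corollary~\ref{cor:tradeoff}).

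\section{Related work}
\label{sec:related}

The iterated-logarithm cost in the expected time of power-one tests was identified by \citet{Farrell64} and \citet{RobbinsS74}, and extended to nonparametric hypotheses by \citet{AgrawalRR26}. \citet{Waudby-SmithSJ25} obtain the sharp time of portfolio tests at a fixed alternative. The closest work is \citet{Orabona26}, from which we take the benchmark \eqref{eq:B}, the notion of efficiency, and the formulation of lower bounds over ranges of scales. The lower bounds in these papers concern time only. \citet{RyuB24} approximate the portfolio wealth using a fixed number of empirical moments, and \citet{HondaT11} use moments in a similar way for bandits. These methods keep the sample size and several real-valued sums.

\paragraph{Testing with finite memory.}
For two simple hypotheses and unlimited time, \citet{HellmanC70} show that the optimal error decays exponentially in the number of states. For two coins whose biases differ by $\Delta$, their result gives order $\ln(1/\alpha)/\Delta$ states, which corresponds to the first term of \eqref{eq:S}. \citet{ManagoliP26} determine this exponent for adversarial hypothesis testing. \citet{FlowerH72} consider a fixed sample size. So do the works on the coin problem and on streaming mean estimation~\citep{BravermanGZ21,WuWD26}, where transitions may depend on time at no cost. See \citet{BergOS24} for a survey. To our knowledge, no earlier result relates the number of states of a power-one test to the leading constant of its expected time.

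\paragraph{Tools.}
Our construction combines stochastic rounding of e-values~\citep{XuR23}, coin flips in place of a clock~\citep{Morris78}, and a summable allocation of the error probability over scales~\citep{DarlingR67}. The lower bound views the conditional rejection probability as a wealth process, as in \citet{RamdasRLK20}, and turns it into bets through a theorem of \citet{Clerico25}. Its averaging over scales goes back to \citet{Farrell64}. The new step counts states with an occupation bound modeled on Tanaka's formula. Theorem~\ref{thm:slow} adapts the counter of \citet{HellmanC70} and the spanning-tree method of \citet{LeightonR86}.

\section{Setting}
\label{sec:setting}

Fix $\mu_0\in(0,1)$, and write $\kappa:=\min\{\mu_0,1-\mu_0\}$ and $Z:=X-\mu_0$. Let $\cP_0$ be the set of laws on $[0,1]$ with mean $\mu_0$, and let $\cQ$ contain all other laws on $[0,1]$. A bet is admissible if $\beta\in[-1/(1-\mu_0),1/\mu_0]$, and then $0\leq1+\beta Z\leq1/\kappa$. For $Q\in\cQ$, the oracle bet $\beta_Q^\star$ maximizes $\ell_Q(\beta):=\E_Q[\ln(1+\beta Z)]$ over admissible bets, with value $\lstar_Q\in(0,\ln(1/\kappa)]$. We set $v_Q:=\E_Q[Z^2]$, so that $\ell_Q''\leq-\kappa^2v_Q$.

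\begin{definition}[Machine]
\label{def:machine}
A \emph{machine} has states $1,2,\ldots$ and an absorbing rejection state $\dagger$. It starts at $s_0=1$. After observing $X_n$, it draws $s_n$ from a distribution $\pi(\cdot\mid s_{n-1},X_n)$, where the kernel $\pi$ is measurable and does not depend on $n$. Its \emph{rejection time} and \emph{memory} are
\[
\tau:=\inf\{n:s_n=\dagger\},\qquad M:=\sup_{n<\tau}s_n\,.
\]
\end{definition}

Thus, a register of $\lceil\log_2M\rceil$ bits holds the state throughout the test. As usual in this model, we charge only for what is carried between observations, and not for computing a transition. The kernel may depend on $\alpha$ and $\mu_0$. We write $\cF_n:=\sigma(X_1,s_1,\ldots,X_n,s_n)$, and $\Pr_Q$, $\E_Q$ refer to i.i.d.\ observations with law $Q$.

\paragraph{Validity.}
A machine is \emph{valid} at level $\alpha$ if $\Pr_P\{\tau<\infty\}\leq\alpha$ for every $P\in\cP_0$. It is \emph{conditionally valid} if the same bound holds for all $[0,1]$-valued observations with $\E[X_n\mid\cF_{n-1}]=\mu_0$ for every $n$. This stronger property is the one enjoyed by betting tests. Note that it allows the law of the next observation to depend on the past states.

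\paragraph{Efficiency.}
The efficiency of a family of valid machines, one for each level, is
\[
\eff:=\limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\ \frac{\E_Q[\tau_\alpha]}{B_\alpha(Q)}\,.
\]
With unrestricted memory, the best efficiency is 1~\citep[Section~4]{Orabona26}.

\section{Main results}
\label{sec:main}

We state the results here and sketch the arguments. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Attaining the time benchmark with few states}

The effect of a small variance is measured by
\[
\Lambda_Q:=\min\left\{\ln^2(e/v_Q),\ \ln(e+1/\lstar_Q)\right\}\geq1\,.
\]

\begin{theorem}
\label{thm:upper}
There is $C<\infty$, depending only on $\mu_0$, with the following property. For every $\epsilon\in(0,1]$ and all $\alpha\leq\alpha_0(\mu_0,\epsilon)$, some conditionally valid level-$\alpha$ machine satisfies
\[
\E_Q[\tau]\leq(1+\epsilon)B_\alpha(Q)
\quad\text{and}\quad
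\E_Q[M]\leq\frac{C}{\epsilon}\,\Lambda_Q\,S_\alpha(Q)
\qquad\text{for all }Q\in\cQ\,.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The machine, described in Section~\ref{sec:machine}, stores one bet and one rounded log wealth. A relative error $\sqrt\epsilon$ in a small bet loses a fraction of order $\epsilon$ of the oracle growth. The same is true of rounding the log wealth to a grid of mesh $\sqrt{\epsilon\lstar_Q}$. Each of the two resolutions therefore costs a factor $\epsilon^{-1/2}$ in states. Short preliminary random walks select the bet and the mesh in negligible time.
\end{proof}

\subsection{Matching lower bounds}

For $R\geq1$, define the range of alternatives
\[
\cQ^R:=\{Q\in\cQ:e^{-2R}\leq\lstar_Q\leq e^{-R}\}\,.
\]
In the next theorem, the machine may depend on $R$ and has to be fast only on this range.

\begin{theorem}
\label{thm:lower}
There are $c,\epsilon_0,R_0>0$, depending only on $\mu_0$, with the following property. Let $0<\epsilon\leq\epsilon_0$, $\alpha\leq\alpha_0(\mu_0,\epsilon)$, and $R\geq R_0$. Suppose that a valid level-$\alpha$ machine satisfies $\E_Q[\tau]\leq(1+\epsilon)B_\alpha(Q)$ for all $Q\in\cQ^R$.
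\begin{enumerate}
\item For some $Q\in\cQ^R$ with $v_Q=\kappa^2/3$,
\[
\Pr_Q\left\{M\geq\frac c\epsilon\,S_\alpha(Q)\right\}\geq\frac12\,.
\]
\item If the machine is conditionally valid and $R\leq1/\alpha$, then for some $Q\in\cQ^R$,
\[
\Pr_Q\left\{M\geq\frac c\epsilon\,\ln(1/\lstar_Q)\,S_\alpha(Q)\right\}\geq\frac12\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The states of an arbitrary machine have no prescribed meaning, so we give them one. The wealth of a state is the null probability of rejecting from it, discounted in time for (i) and maximized over nulls for (ii). The way this wealth responds to the next observation is the bet of the state. A fast machine must spend most of its time in states whose bet is close to the oracle bet, and it must round its wealth accurately.

It could still try to reuse a few such states many times. An occupation bound rules this out: their log wealths must cover a set whose length is comparable to the total climb, at resolution $\sqrt{\epsilon\lstar_Q}$ (Lemma~\ref{lemma:count}). Alternatives whose oracle bets differ by a relative amount of order $\sqrt\epsilon$ then need disjoint sets of states. At a fixed variance and a fixed order of growth, there are order $\epsilon^{-1/2}$ such alternatives. Varying the variance gives order $\epsilon^{-1/2}\ln(1/\lstar_Q)$ of them.
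\end{proof}

Hence, for alternatives with $v_Q\geq\kappa^2/3$, the optimal number of bits in the worst-case sense of Theorem~\ref{thm:lower} is
\[
\frac12\log_2\frac1{\lstar_Q}+\log_2\left(\ln\frac1\alpha+\LL(\lstar_Q)\right)+\log_2\frac1\epsilon+O(1)\,.
\]
In the setting of (ii), allowing all variances adds $\log_2\ln(1/\lstar_Q)$ bits. We can also state the trade-off in terms of efficiency.

\begin{corollary}
\label{cor:tradeoff}
Let $\eff^\star(\rho)$ be the infimum of the efficiency over families of valid machines with $\E_Q[M]\leq\rho\Lambda_QS_\alpha(Q)$ for all $Q\in\cQ$ and all sufficiently small $\alpha$. Then, for fixed $\mu_0$,
\[
\eff^\star(\rho)=1+\Theta(1/\rho)\qquad(\rho\to\infty)\,.
\]
In particular, efficiency 1 is impossible for every fixed $\rho$. It is attainable if $\rho=\rho(\alpha)\to\infty$ as $\alpha\to0$, however slowly.
\end{corollary}

\subsection{Comparison with slow tests}

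The factors $1/\epsilon$ and $\Lambda_Q$ disappear if we only ask for power one. The iterated logarithm in \eqref{eq:S} does not.

\begin{theorem}
\label{thm:slow}
There are $c,C,\alpha_0,R_0>0$, depending only on $\mu_0$, such that the following hold.
\begin{enumerate}
\item For every $\alpha\leq1/2$, some conditionally valid level-$\alpha$ machine has $\Pr_Q\{\tau<\infty\}=1$ and $\E_Q[M]\leq CS_\alpha(Q)$ for all $Q\in\cQ$.
\item Let $\alpha\leq\alpha_0$ and $R\geq R_0$. If a valid level-$\alpha$ machine rejects almost surely under every law in $\cQ^R$, then $\Pr_Q\{M\geq cS_\alpha(Q)\}\geq1/2$ for some $Q\in\cQ^R$.
\end{enumerate}
\end{theorem}

\section{A fast machine with optimal memory}
\label{sec:machine}

Here, we describe the machine of Theorem~\ref{thm:upper}. Fix $\eta\in(0,1/10]$, which will be of order $\sqrt\epsilon$. Assume that $A:=\ln(1/\alpha)\geq1$, and set $m:=\lceil A^{1/4}\rceil$. Every trial or run below reads fresh observations.

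\paragraph{Stage 1: finding the scale of the payoffs.}
At each level $i=0,1,\ldots$, perform $2m-1$ trials. A trial keeps a counter $y\in2^{-i}\mathbb Z$, initially zero. It adds $Z$ to the counter and rounds the result at random, without bias, to an adjacent grid point. If now $|y|\geq1$, the trial ends as a \emph{hit}. Otherwise, it ends as a \emph{miss} with probability $4^{-i}$ and continues with the remaining probability. Let $I$ be the first level with at least $m$ hits. The machine stores $I$ and moves to Stage 2.

\paragraph{Rounded runs.}
A \emph{run} with parameters $(f,\delta,H,q)$ keeps a counter $y\in\delta\mathbb Z$, initially zero. On observing $x$, it moves to a random grid point $y'$ adjacent to $y+f(x)$, chosen so that $e^{y'}$ has mean $e^{y+f(x)}$. The run succeeds if $y'\geq H$ and fails if $y'\leq-\sqrt A$. Otherwise, it fails with probability $q$ and continues with the remaining probability.

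\paragraph{Stage 2: selecting a bet and using it.}
Let $Y^+:=Z/\mu_0$ and $Y^-:=-Z/(1-\mu_0)$, so the admissible multipliers are $1+\theta Y^\pm$ with $\theta\in[0,1]$. Define
\[
\theta_k:=\frac1{\cosh(k\eta)},\qquad
\lambda_k:=4^{-I}\theta_k^2,\qquad
H_k:=A+(1+\eta^2)\ln k+\ln\frac4{\eta^2}\,.
\]
In round $k=1,2,\ldots$, do the following for $Y=Y^+$ and then for $Y=Y^-$. First, perform the \emph{pilot run} with parameters
\[
\left(\frac{\theta_kY}{1+\theta_kY},\ A^{-1/4}\sqrt{\lambda_k},\ \sqrt A,\ A^{-3/4}\lambda_k\right).
\]
If it succeeds, perform the \emph{betting run} with parameters
\[
\left(\ln(1+\theta_{k+1}Y),\ \eta\sqrt{\lambda_k},\ H_k,\ A^{-1/4}\lambda_k/H_k\right).
\]
Reject as soon as a betting run succeeds.

The pilot checks whether the growth rate is still increasing at $\theta_k$. The grid $(\theta_k)$ is nearly geometric close to the zero bet. It is finer close to the endpoint $\theta=1$, where the loss in growth can be linear in the error of the bet.

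\section{Conclusion}
\label{sec:conclusion}

The minimax time for testing a bounded mean can be approached by a machine that, near the null, has too few states to count its observations. The relative excess time is inversely proportional to the number of states. For conditionally valid machines, and growth rates covered by Theorem~\ref{thm:lower}(ii), adapting to the variance costs a further logarithmic factor.

We have not determined the cost of vanishing variance for machines that are valid only for i.i.d.\ data, or for $R>1/\alpha$. In these cases, our bounds differ by the factor $\ln(1/\lstar_Q)$. Our constants are also far from sharp, and it would be interesting to know whether $\rho(\eff^\star(\rho)-1)$ has a limit.

\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{sec:proofs}

We keep the notation $A=\ln(1/\alpha)$. The letters $c$ and $C$ denote positive constants that depend only on $\mu_0$ and may change from line to line.

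\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $Q\in\cQ$ and drop it from the notation. Let $\Delta:=|\E[Z]|$ and $V:=v+\Delta<2$. We call the sign of $\E[Z]$ the \emph{right} sign, and write $Y$ for the corresponding variable $Y^\pm$. Then, $|Z|\leq|Y|\leq|Z|/\kappa$ and $\Delta\leq\E[Y]\leq\Delta/\kappa$. The function $\phi(\theta):=\E[\ln(1+\theta Y)]$ attains its maximum $\lstar$ over $[0,1]$ at a point $\theta^\star\geq\kappa|\beta^\star|$.

The first lemma describes $\phi$ uniformly over alternatives.

\begin{lemma}
\label{lemma:growth}
Let $0<\theta<1$.
\begin{enumerate}
\item $\phi'(\theta)$ has the sign of $\theta^\star-\theta$, and $|\phi'(\theta)|\geq\kappa^2|\theta^\star-\theta|V/2$. For the wrong sign, the corresponding derivative is at most $-\kappa\theta V$.
\item $\kappa^2(\theta^\star)^2V/4\leq\lstar\leq2(\theta^\star)^2V/\kappa^2$.
\item If $\theta\leq\theta^\star$, then $\displaystyle\lstar-\phi(\theta)\leq\frac2\kappa\,\frac{(1-\theta/\theta^\star)^2}{1-\theta}\,\lstar$.
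\end{enumerate}
\end{lemma}
\begin{proof}
Write $\phi'=\E[Y]-\psi$, where $\psi(\theta):=\E[\theta Y^2/(1+\theta Y)]\geq\kappa\theta v$. We have $\psi(\theta^\star)=\E[Y]$ if $\theta^\star<1$. If $\theta^\star=1$, monotone convergence gives $\psi(\theta^\star)\leq\E[Y]$. For $a<b$,
\begin{equation}
\label{eq:psi}
\psi(b)-\psi(a)=(b-a)\,\E\left[\frac{Y^2}{(1+aY)(1+bY)}\right]\geq\kappa(b-a)\frac{\psi(b)}b\,.
\end{equation}
For $\theta>\theta^\star$, this gives $-\phi'(\theta)\geq\kappa(\theta-\theta^\star)\psi(\theta)/\theta$. For $\theta<\theta^\star$, it gives $\psi(\theta)\leq(1-\kappa(1-\theta/\theta^\star))\E[Y]$, that is, $\phi'(\theta)\geq\kappa(\theta^\star-\theta)\E[Y]/\theta^\star$. In the respective cases, $\psi(\theta)/\theta$ and $\E[Y]/\theta^\star$ are at least $\max\{\kappa v,\Delta\}\geq\kappa V/2$. For the wrong sign, the derivative is at most $-\Delta-\kappa\theta v$. This proves (i).

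Integrating (i) gives the lower bound in (ii). For the upper bound, use $\lstar\leq\theta^\star\E[Y]$. If $\theta^\star\geq1/2$, then $\E[Y]\leq2\theta^\star\Delta/\kappa$. Otherwise, $\E[Y]=\psi(\theta^\star)\leq2\theta^\star v/\kappa^2$.

If $\theta^\star=1$, (iii) follows from the concavity bound $\phi(\theta)\geq\theta\lstar$. Otherwise, set $r:=1+\theta^\star Y$, so that $\E[1/r]=1$. Concavity and the identity in \eqref{eq:psi} give
\[
\lstar-\phi(\theta)\leq(\theta^\star-\theta)\phi'(\theta)\leq\frac{(1-\theta/\theta^\star)^2}{1-\theta}\,\E\left[\frac{(r-1)^2}r\right].
\]
By Taylor's theorem, $r\ln r-r+1\geq\kappa(r-1)^2/2$ on $(0,1/\kappa]$. Dividing by $r$ bounds the last expectation by $2\lstar/\kappa$.
\end{proof}

Next, we show that $4^{-I}$ estimates $V$ up to a constant factor.

\begin{lemma}
\label{lemma:scale}
Let $K:=\max\{4^IV,(4^IV)^{-1}\}$ and $K_0:=10^5$. If $m\geq32$, then $\E[K^4\mathbf 1\{K>K_0\}]\leq4^{1-m}$, and Stage 1 has expected length at most $Cm/\lstar$.
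\end{lemma}
\begin{proof}
Consider a trial at level $i$, with length $T$, and set $x:=4^iV$. We have $\E[T]\leq4^i$ and $|y_T|\leq2$. The rounding has conditional variance at most $2^{-i}|Z|$. So, the conditional mean increment of $y^2$ lies between $v-2\Delta$ and $v+2\Delta+2^{-i}\sqrt v$. The upper bound gives
\[
\Pr\{\text{hit}\}\leq\E[y_T^2]\leq2x+\sqrt x\,.
\]
Wald's identity gives $\Delta\E[T]\leq2$, and then the lower bound gives $v\E[T]\leq4+2\Delta\E[T]\leq8$. Hence, $\Pr\{\text{miss}\}\leq4^{-i}\E[T]\leq10/x$.

An outcome of probability $p$ occurs at least $m$ times in $2m-1$ trials with probability at most $(4p)^m$. Therefore, $\Pr\{I=i\}\leq(12\sqrt x)^m$ if $x\leq1$, and $\Pr\{I\geq i\}\leq(160/x)^m$ if $i\geq1$. With $K_i:=\max\{x,1/x\}$, it follows that $\Pr\{I=i\}\leq K_i^{-m/4}$ whenever $K_i>K_0$. Summing two geometric series gives
\[
\E[K^4\mathbf 1\{K>K_0\}]\leq\sum_{i:K_i>K_0}K_i^{-m/8}\leq4K_0^{-m/8}\leq4^{1-m}\,.
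\]
The expected length is at most $\sum_i\Pr\{I\geq i\}\,2m4^i\leq3m\E[4^I]\leq3m\E[K]/V$. Finally, $\lstar\leq CV$ by Lemma~\ref{lemma:growth}(ii).
\end{proof}

\begin{lemma}
\label{lemma:run}
Consider a run with bounded $f\leq\ln(1/\kappa)$ and $\delta\leq1$. Its increments are i.i.d., with mean $\nu\in[\E[f]-\delta^2/8,\E[f]]$, and its expected length is at most $1/q$. Let $W:=\E[f^2]+\delta^2$.
\begin{enumerate}
\item If $\nu<0$, the run succeeds with probability at most $W/(|\nu|H)$.
\item If $\nu>0$, its expected length is at most $T:=(H+\ln(e/\kappa))/\nu$, and it fails with probability at most $W/(\nu\sqrt A)+qT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the observation, the rounding error lies in an interval of length $\delta$, and its exponential has mean 1. By Jensen's inequality and Hoeffding's lemma, its mean lies in $[-\delta^2/8,0]$. The increments have variance at most $2W$.

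The inequality of \citet{Kingman62} states that a random walk with i.i.d.\ increments of mean $\nu<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2|\nu|)$. Markov's inequality then proves (i). Applied to the negated walk, the same argument bounds the probability of reaching $-\sqrt A$ in (ii). Wald's identity bounds the expected length by $T$, so the coin stops the run with probability at most $qT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We take $\eta$ smaller than a constant depending on $\mu_0$. In this proof, $O(\cdot)$, $\Omega(\cdot)$, and $o(\cdot)$ refer to $\alpha\to0$. They may depend on $\mu_0$ and $\eta$, but they are uniform in $Q$, $I$, and $k$.

\paragraph{Validity.}
Under the conditional-mean null, $e^y$ is a nonnegative martingale starting from 1 during each betting run. By Ville's inequality, the machine rejects with probability at most
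\[
2\sum_{k\geq1}e^{-H_k}=\frac{\alpha\eta^2}2\sum_{k\geq1}k^{-1-\eta^2}\leq\alpha\,.
\]

\paragraph{Outcomes of the runs.}
Condition on $I$. The grid satisfies $e^{-\eta}\leq\theta_{k+1}/\theta_k\leq1/\cosh\eta$, with $\theta_0=1$. Let $k^\star$ be the least $k\geq1$ with $\theta_k\leq\theta^\star$, so that $\theta_{k^\star}\leq\theta^\star\leq\theta_{k^\star-1}$. All runs in round $k$ have $f\leq\ln(1/\kappa)$ and $|f|\leq\theta_k|Z|/(\kappa(1-\theta_1))$. Hence, $W=O(\theta_k^2V+\lambda_k)$. Also, $\theta_k^2V/K\leq\lambda_k\leq K\theta_k^2V$.

Call a pilot \emph{misplaced} if it has the wrong sign or $k\leq k^\star-2$. By Lemma~\ref{lemma:growth}(i), its drift is $-\Omega(\theta_k^2V)$. So, if $K\leq K_0$, Lemma~\ref{lemma:run}(i) shows that it succeeds with probability $O(A^{-1/2})$.

Now, set $G_k:=\theta_k\theta^\star V$, and call round $k$ \emph{safe} if $k\geq k^\star-1$ and $\lambda_k\leq2K_0G_k$. Every round after a safe round is safe. Since $\theta_k\leq2\theta^\star$ for $k\geq k^\star-1$, safe rounds have $W=O(G_k)$. In a safe round, concavity and Lemma~\ref{lemma:growth}(ii) give $\phi(\theta_{k+1})\geq(\theta_{k+1}/\theta^\star)\lstar\geq\kappa^2G_k/8$. The rounding loses at most $\eta^2K_0G_k/4$. Thus, the right-sign betting run has drift
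\begin{equation}
\label{eq:drift}
\nu\geq(1-C\eta^2)\phi(\theta_{k+1})\geq cG_k\geq c\lambda_k\,.
\end{equation}
If also $k\geq k^\star+1$, Lemma~\ref{lemma:growth}(i) shows that the right-sign pilot has drift at least
\[
\theta_k\phi'(\theta_k)-A^{-1/2}\lambda_k/8=\Omega(G_k)\,.
\]
By Lemma~\ref{lemma:run}(ii), each of these two runs fails with probability at most $p/2$, where $p=O(A^{-1/4})$.

Let $k_0$ be the first safe round with $k\geq k^\star+1$. Then,
\begin{equation}
\label{eq:geometric}
\Pr\{\text{round }k_0+n\text{ is reached}\mid I\}\leq p^n\qquad(n\geq0)\,.
\end{equation}
If $K\leq K_0$, all rounds $k\geq k^\star-1$ are safe and $k_0=k^\star+1$. In general, every round with $\theta_k\leq\theta^\star/K$ is safe, so $\theta_{k_0}\geq\theta^\star/(2K)$. Since $k\leq\ln(2/\theta_k)/\eta$ and $\theta^\star\geq\kappa|\beta^\star|$, we obtain
\begin{equation}
\label{eq:sizes}
H_{k_0+n}\leq A+(1+\eta^2)\LL(|\beta^\star|)+2\ln K+2n+O(1),
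\qquad
\frac1{\lambda_{k_0+n}}\leq\frac{CK^3e^{2\eta n}}{\lstar}\,.
\end{equation}

\paragraph{Expected time.}
Write $B:=B_\alpha(Q)$. Since $1/\lambda_k$ grows at least geometrically, \eqref{eq:geometric} and \eqref{eq:sizes} give
\begin{equation}
\label{eq:sum}
\sum_{k\geq1}\Pr\{\text{round }k\text{ is reached}\mid I\}\,\frac{H_k}{\lambda_k}=O(K^4B)\,.
\end{equation}
The bound $1/q$ shows that round $k$ always has expected length at most $4A^{1/4}H_k/\lambda_k$. So, by Lemma~\ref{lemma:scale}, the event $K>K_0$ contributes $O(A^{1/4}4^{-m}B)=o(B)$ to the expected length of Stage 2. Stage 1 also contributes $o(B)$.

Suppose that $K\leq K_0$. In round $k$, the pilots and the betting runs started by misplaced pilots have total expected length $O(A^{-1/4}H_k/\lambda_k)$. By \eqref{eq:sum}, they contribute $o(B)$. By \eqref{eq:drift}--\eqref{eq:sizes}, the right-sign betting runs after round $k_0=k^\star+1$ contribute
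\[
\sum_{n\geq1}p^n\,O\!\left((1+n)e^{2\eta n}B\right)=o(B)\,.
\]

It remains to consider the right-sign betting runs with $|k-k^\star|\leq1$. Each one starts only if the earlier ones failed, so their expected number is at most $1+p+p^2$. For these rounds,
\[
1-\frac{\theta_{k+1}}{\theta^\star}\leq\ln\frac{\theta_{k^\star-1}}{\theta_{k+1}}\leq3\eta\tanh((k+1)\eta)\leq3\eta\sqrt{2(1-\theta_{k+1})}\,.
\]
Lemma~\ref{lemma:growth}(iii) then gives $\phi(\theta_{k+1})\geq(1-36\eta^2/\kappa)\lstar$. By Lemma~\ref{lemma:run}(ii), \eqref{eq:drift}, and \eqref{eq:sizes}, each such run has expected length at most $(1+C\eta^2+o(1))B$. Altogether, $\E[\tau]\leq(1+C\eta^2+o(1))B$. Choosing $\eta^2:=c\epsilon$ with $c$ small proves the time bound.

\paragraph{Numbering the states.}
For $0\leq i\leq j$, let block $(i,j)$ contain the states of Stage 2 with $I=i$ and $2^{j-i}\leq1/\theta_k<2^{j-i+1}$. It covers at most $2/\eta$ rounds. Each has $H_k\leq2(A+\ln(j+2))$ for large $A$, and at most $CH_k2^j/\eta$ states. Add to block $(i,i)$ the at most $Cm^22^i$ states of level $i$ of Stage 1. Then, block $(i,j)$ has at most $C\eta^{-2}(A+\ln(j+2))2^j$ states.

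Number the states block by block, starting from the initial state, in increasing order of
\[
N(i,j):=2^j\min\{(i+1)^2,\ j+1\}\,.
\]
The blocks $(i',j')$ with $N(i',j')\leq N:=N(i,j)$ have $j'\leq2j$. The sum of $2^{j'}$ over these blocks is at most
\[
\sum_{i'\geq0}\frac{2N}{(i'+1)^2}+\sum_{j':\,(j'+1)2^{j'}\leq N}(j'+1)2^{j'}\leq6N\,.
\]
So, every state of block $(i,j)$ has number at most $C\eta^{-2}(A+\ln(j+2))N(i,j)$. This bound is nondecreasing in $i$ and $j$, so it suffices to evaluate it at the last block visited, $(I,J)$.

Let $n$ be the number of rounds reached after $k_0$, and set $F:=K^{3/2}e^n\geq1$. We have $4^I\leq K/V\leq K/v$. Also, $2^J\leq2^I/\theta_{k_0+n}\leq CF/\sqrt{\lstar}$ by Lemma~\ref{lemma:growth}(ii). Hence,
\[
M\leq C\eta^{-2}\Lambda_QS_\alpha(Q)\,F(1+\ln F)^3\leq C\eta^{-2}\Lambda_QS_\alpha(Q)\,F^2\,.
\]
For small $\alpha$, Lemma~\ref{lemma:scale} and \eqref{eq:geometric} bound $\E[F^2]=\E[K^3e^{2n}]$ by an absolute constant. This proves the memory bound.
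\end{proof}

\subsection{Counting the states used at one alternative}

For $0<g\leq\kappa$, let $P_g$ be the uniform law on $[\mu_0-g,\mu_0+g]$. For $0<u\leq\min\{g,1/4\}$, define $Q_{g,u}$ by
\[
\frac{\mathrm dQ_{g,u}}{\mathrm dP_g}(x)=r(x):=1+\frac ug(x-\mu_0)\,.
\]
Under $P_g$, the variable $r(X)$ is uniform on $[1-u,1+u]$. For $Q=Q_{g,u}$, the first-order condition gives $\beta_Q^\star=u/g$, and symmetry gives $v_Q=g^2/3$. The growth rate does not depend on $g$:
\[
\lstar_Q=\ell(u):=\E_{P_g}[r\ln r]=\sum_{k\geq1}\frac{u^{2k}}{(2k-1)(2k)(2k+1)}\in\left[\frac{u^2}6,\frac{u^2}5\right].
\]
Since $\E_{P_g}[r^2]=1+u^2/3$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:change}
\Pr_Q(E)\leq e^{nu^2/6}\sqrt{\Pr_{P_g}(E)}\qquad(E\in\cF_n)\,.
\end{equation}

A \emph{potential} for $P_g$ with rate $\lambda\geq0$ is a function $h$ from the states to $[0,1]$ such that $h(\dagger)=1$ and $\E_{P_g}[h(s_1)\mid s_0=s]\leq e^\lambda h(s)$ for all $s\neq\dagger$. For such $s$ with $h(s)>0$, define the multiplier of the state and its loss in growth by
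\[
f_s(x):=\frac{\sum_{s'}\pi(s'\mid s,x)h(s')}{e^\lambda h(s)},\qquad
d_Q(s):=\E_Q\left[\ln\frac{r(X)}{f_s(X)}\right].
\]
Note that $\E_{P_g}[f_s]\leq1$, so $d_Q(s)\in[0,\infty]$. The next lemma is the core of the lower bound.

\begin{lemma}
\label{lemma:count}
There are absolute constants $c_1,\gamma_0>0$ such that the following holds. Let $Q=Q_{g,u}$, $0<\gamma\leq\gamma_0$, $L\geq12$, $m>0$, and let $t\geq0$ be an integer. Let $h$ be a potential for $P_g$ with rate $\lambda\leq\gamma\ell(u)$. Assume that
\begin{equation}
\label{eq:hyp}
\Pr_Q\{h(s_t)\leq e^{-L}\}\geq1-\gamma,\qquad
\ell(u)\,\E_Q[(\tau-t)_+]\leq(1+\gamma)L\,.
\end{equation}
If $\Pr_Q\{M\leq m\}\geq1/2$, then the set
\[
\mathcal S_Q:=\{s\leq m:h(s)>0,\ d_Q(s)\leq64\gamma u^2\}
\]
has at least $c_1L/(u\sqrt\gamma)$ elements.
\end{lemma}
\begin{proof}
Expectations without a subscript are under $Q$, and sums run over $t<n\leq\tau$. Let $N:=\E[(\tau-t)_+]\leq12L/u^2$. Under $P_g$, and hence under $Q$, the machine cannot leave the set $\{h=0\}$. Since $\tau<\infty$ almost surely, $w_n:=\ln h(s_n)$ is therefore finite. For $n\leq\tau$, define
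\[
\xi_n:=\ln r(X_n),\qquad
\zeta_n:=w_n-w_{n-1}-\xi_n-\lambda,\qquad
D_n:=-\E[\zeta_n\mid\cF_{n-1}]\,.
\]

\paragraph{The log wealth follows the oracle.}
We have $\E[e^{\zeta_n}\mid\cF_{n-1},X_n]=f_{s_{n-1}}(X_n)/r(X_n)$, so $\E[e^{\zeta_n}\mid\cF_{n-1}]\leq1$. Let $\omega(z):=\min\{z^2,|z|\}$. Jensen's inequality and the bound $e^z-1-z\geq\omega(z)/3$ give
\begin{equation}
\label{eq:defect}
D_n\geq d_Q(s_{n-1}),\qquad D_n\geq\tfrac13\E[\omega(\zeta_n)\mid\cF_{n-1}]\,.
\end{equation}
Moreover, $\E[\sum(\zeta_n)_+]\leq N<\infty$, so $\E[\sum\zeta_n]=-\E[\sum D_n]$ is well defined. Since $w_\tau=0$, we have $\sum\zeta_n=-w_t-\sum(\xi_n+\lambda)$, where $-w_t\geq0$. Wald's identity and \eqref{eq:hyp} now give
\begin{equation}
\label{eq:total}
\E\left[\sum D_n\right]=(\ell(u)+\lambda)N-\E[-w_t]\leq(1+\gamma)^2L-(1-\gamma)L\leq4\gamma L\,.
\end{equation}

\paragraph{Many steps land near the log wealths of $\mathcal S_Q$.}
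Let $n_0:=\lfloor L/u^2\rfloor$. Under $P_g$, the process $e^{-\lambda n}h(s_n)$ is a supermartingale. So, from a state with $h\leq e^{-L}$, the $P_g$-probability of rejecting within $n_0$ steps is at most $e^{\lambda n_0-L}\leq e^{-5L/6}$. By \eqref{eq:change}, the $Q$-probability is at most $e^{-L/4}$. Hence,
\[
\Pr_Q\{M\leq m,\ \tau>t+n_0\}\geq\tfrac12-\gamma-e^{-3}\geq\tfrac13\,.
\]
The expected number of times $t<n<\tau$ with $s_n\leq m$ is therefore at least $n_0/3\geq L/(4u^2)$.

Set $\delta:=14u\sqrt\gamma\leq1$. By \eqref{eq:defect} and \eqref{eq:total}, the expected number of these times with $d_Q(s_n)>64\gamma u^2$ is at most $L/(16u^2)$. The expected number with $|\zeta_n|>\delta$ is at most $12\gamma L/\delta^2\leq L/(16u^2)$. At every remaining time, $w_{n-1}+\xi_n$ belongs to
\[
U:=\bigcup_{s\in\mathcal S_Q}\left[\ln h(s)-\lambda-\delta,\ \ln h(s)-\lambda+\delta\right].
\]
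With $p(w):=\Pr_Q\{w+\ln r(X)\in U\}$, we conclude that
\begin{equation}
\label{eq:many}
\E\left[\sum p(w_{n-1})\right]\geq\frac L{8u^2}\,.
\end{equation}

\paragraph{An occupation bound.}
We now show that \eqref{eq:many} forces the Lebesgue measure $|U|$ to be large. Define
\[
\chi(y):=\frac{|U\cap[y-3u,y+3u]|}{6u},\qquad
\Phi(w):=\int\chi(y)\,(1-e^{y-w})_+\,\mathrm dy\,.
\]
The function $\chi$ is continuous, takes values in $[0,1]$, and has integral $|U|$. Thus, $0\leq\Phi\leq|U|$, $0\leq\Phi'\leq1$, and $|\Phi''|=|\chi-\Phi'|\leq1$.

First, consider an exact oracle step $\xi:=\ln r(X)$. For $a>0$, direct integration gives
\[
\E[(1-ae^{-\xi})_+]-(1-a)_+=\E_{P_g}[(r-a)_+]-(1-a)_+=\frac{(u-|1-a|)_+^2}{4u}\,.
\]
This is nonnegative, and it is at least $u/16$ if $a=e^{y-w}$ with $y\in[w-u/2,w]$. Under $Q$, we have $|\xi|\leq2u$, and $\xi$ has density at most $(1+u)^2/(2u)\leq1/u$. So, $p(w)\leq6\chi(y)$ for the same values of $y$. Integrating over $y$ gives
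\begin{equation}
\label{eq:gain}
\E[\Phi(w+\xi)]-\Phi(w)\geq\frac{u^2}{192}\,p(w)\,.
\end{equation}

Next, we account for the error of the machine. The bounds on $\Phi'$ and $\Phi''$ imply, for all real $\zeta$,
\[
\Phi(w+\xi+\zeta+\lambda)-\Phi(w+\xi)\geq\Phi'(w)\zeta-2u|\zeta|-\omega(\zeta)\,.
\]
Also, $2u|\zeta|\leq\sqrt\gamma u^2+\omega(\zeta)/\sqrt\gamma$, as one checks separately for $|\zeta|\leq1$ and $|\zeta|>1$. Together with \eqref{eq:defect} and \eqref{eq:gain}, this gives
\[
\E[\Phi(w_n)-\Phi(w_{n-1})\mid\cF_{n-1}]\geq\frac{u^2}{192}\,p(w_{n-1})-\sqrt\gamma u^2-\frac{7D_n}{\sqrt\gamma}\qquad(n\leq\tau)\,.
\]
We can sum and take expectations because $\Phi$ is bounded and $N<\infty$. By \eqref{eq:total} and \eqref{eq:many},
\[
|U|\geq\frac L{1536}-12\sqrt\gamma L-28\sqrt\gamma L\geq\frac L{2000}
\]
if $\gamma_0$ is small. Since $|U|\leq28u\sqrt\gamma\,|\mathcal S_Q|$, the lemma follows.
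\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $H:=A+\ln R$, and let $\mathcal J$ be the set of integers $j$ with $24e^{-2R}\leq4^{-j}\leq e^{-R}$. For $R_0$ large, $|\mathcal J|\geq R/2$ and $e^{-R/4}\leq\min\{\kappa,1/4\}$. If $j\in\mathcal J$, $u\in[2^{-j-1},2^{-j}]$, and $g\in[e^{-R/2},\kappa]$, then $Q=Q_{g,u}$ belongs to $\cQ^R$ and $\beta_Q^\star\geq u\geq e^{-R}$. Hence,
\begin{equation}
\label{eq:budget}
\ell(u)\,\E_Q[\tau]\leq(1+\epsilon)H,\qquad S_\alpha(Q)\leq CH2^j\,.
\end{equation}

\begin{proof}[Proof of part (i)]
Let $P:=P_\kappa$. For $j\in\mathcal J$, define
\[
t_j:=4^j,\qquad\lambda_j:=\frac{\epsilon4^{-j}}{24},\qquad h_j(s):=\E_P[e^{-\lambda_j\tau}\mid s_0=s]\,.
\]
By the Markov property, $h_j$ is a potential for $P$ with rate $\lambda_j$. The discount removes the error probability that the machine reserves for much smaller scales. Indeed, validity gives
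\[
\sum_{j\in\mathcal J}\E_P[h_j(s_{t_j})\mathbf 1\{\tau>t_j\}]
=\E_P\Bigg[\sum_{j\in\mathcal J}e^{-\lambda_j(\tau-t_j)}\mathbf 1\{t_j<\tau<\infty\}\Bigg]
\leq\alpha\sum_{i\geq0}e^{-\epsilon(4^i-1)/24}\leq\frac{9\alpha}\epsilon\,.
\]
Fix $j$ whose term is at most $18\alpha/(\epsilon R)=18e^{-H}/\epsilon$, and set $L:=(1-\epsilon)H$. By Markov's inequality,
\[
\Pr_P\{h_j(s_{t_j})>e^{-L}\}\leq\alpha+18\alpha^\epsilon/\epsilon\,.
\]
For small $\alpha$, \eqref{eq:change} bounds the probability of this event by $\epsilon$ under every $Q_{\kappa,u}$ with $u\in[2^{-j-1},2^{-j}]$. Also, $\lambda_j\leq\epsilon\ell(u)$. In view of \eqref{eq:budget}, all these alternatives satisfy \eqref{eq:hyp} with $h=h_j$, $t=t_j$, and $\gamma:=3\epsilon$.

Next, we compare the sets $\mathcal S_Q$, which are defined by the same potential. The inequality $r\ln(r/f)\geq(\sqrt r-\sqrt f)^2+r-f$ gives $d_Q(s)\geq\|\sqrt r-\sqrt{f_s}\|^2$, with the norm of $L^2(P)$. The densities $r,r'$ with parameters $u,u'$ satisfy $\|\sqrt r-\sqrt{r'}\|\geq|u-u'|/4$. So, by the triangle inequality, the two sets can share a state only if $|u-u'|\leq64\sqrt\gamma\,2^{-j}$.

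Choose at least $1/(130\sqrt\gamma)$ values of $u$ in $[2^{-j-1},2^{-j}]$ with spacing $65\sqrt\gamma\,2^{-j}$. If $\Pr_Q\{M\leq m\}\geq1/2$ for all the corresponding alternatives, Lemma~\ref{lemma:count} and disjointness give
\[
m\geq\frac{c_1L2^j}{130\gamma}\,.
\]
Take $m$ equal to half of the right-hand side. Then, one of these alternatives has $\Pr_Q\{M>m\}>1/2$, and $m\geq cS_\alpha(Q)/\epsilon$ by \eqref{eq:budget}.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{A common potential.}
Let $h^{(0)}:=\mathbf 1_{\{\dagger\}}$ and
\[
h^{(n+1)}(s):=\sup_{P\in\cP_0}\E_P[h^{(n)}(s_1)\mid s_0=s]\,.
\]
These functions increase to a limit $h$. Choosing a nearly maximizing law for each state and remaining horizon produces observations with conditional mean $\mu_0$. So, conditional validity gives $h^{(n)}(1)\leq\alpha$ for all $n$, and hence $h(1)\leq\alpha$. By monotone convergence, $\E_P[h(s_1)\mid s_0=s]\leq h(s)$ for every $P\in\cP_0$. In particular, $h$ is a potential with rate zero for every $P_g$.

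\citet[Theorem~1]{Clerico25} proves that a Borel function $f:[0,1]\to[0,\infty)$ with $\E_P[f]\leq1$ for all $P\in\cP_0$ satisfies $f(x)\leq1+b(x-\mu_0)$ on $[0,1]$ for some admissible $b$. Let $b_s$ be such a bet for $f_s$. For $Q=Q_{g,u}$, the bound $\ell_Q''\leq-\kappa^2g^2/3$ gives
\[
d_Q(s)\geq\lstar_Q-\ell_Q(b_s)\geq\kappa^2g^2(b_s-u/g)^2/6\,.
\]
Set $\gamma:=5\epsilon$ and $\rho:=100\sqrt\gamma/\kappa$, with $\epsilon_0$ small enough that $\rho\leq1$. Every $s\in\mathcal S_Q$ then satisfies $|b_sg/u-1|\leq\rho/5$. Therefore, for fixed $u$, the sets $\mathcal S_Q$ are disjoint as $g$ ranges over
\[
\mathcal G:=\{\kappa e^{-i\rho}:i=0,1,\ldots\}\cap[e^{-R/2},\kappa],\qquad|\mathcal G|\geq\frac R{4\rho}\,.
\]

\emph{The time allowed for adaptation cannot be used to gain wealth.}
Let $\sigma:=\inf\{n:h(s_n)>\alpha^{1-\epsilon}\}\leq\tau$. Ville's inequality gives $\Pr_{P_g}\{\sigma<\infty\}\leq\alpha^\epsilon$. For $j\in\mathcal J$, define
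\[
t_j:=\left\lceil\frac{\ln R}{\ell(2^{-j})}\right\rceil\leq7\cdot4^j\ln R,\qquad E_j:=\{4^j<\sigma\leq t_j\}\,.
\]
Since $\ln R\leq A$, each outcome belongs to at most $1+\log_4(7A)\leq A$ of these events. So, $\sum_j\Pr_{P_g}(E_j)\leq A\alpha^\epsilon$ for each $g$. By averaging, there is $j\in\mathcal J$ such that $\Pr_{P_g}(E_j)\leq4A\alpha^\epsilon/R$ for at least half of the values $g\in\mathcal G$.

Fix this $j$ and one such $g$, and let $u:=2^{-j}$ and $Q:=Q_{g,u}$. Under $Q$, the log likelihood ratio of the first $t_j$ observations has mean at most $\ln R+1$ and variance at most $4u^2t_j\leq28A$. Split $E_j$ according to whether it exceeds $\ln R+\epsilon A/2$, and use \eqref{eq:change} for $\{\sigma\leq4^j\}$. Change of measure and Chebyshev's inequality give
\[
\Pr_Q\{\sigma\leq t_j\}\leq e^{1/6}\alpha^{\epsilon/2}+4A\alpha^{\epsilon/2}+\frac{28A}{(\epsilon A/2-1)^2}\leq\epsilon
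\]
for small $\alpha$. With $L:=(1-\epsilon)A$, it follows from \eqref{eq:budget} that
\[
\ell(u)\,\E_Q[(\tau-t_j)_+]\leq(1+\epsilon)(A+\ln R)-(1-\epsilon)\ln R\leq(1+3\epsilon)A\leq(1+\gamma)L\,.
\]
Thus, \eqref{eq:hyp} holds with $t=t_j$.

\emph{Adding the counts.}
We have found at least $R/(8\rho)$ alternatives that satisfy \eqref{eq:hyp} and have disjoint sets $\mathcal S_Q$. If $\Pr_Q\{M\leq m\}\geq1/2$ for all of them, Lemma~\ref{lemma:count} gives
\[
m\geq\frac R{8\rho}\cdot\frac{c_1L2^j}{\sqrt\gamma}\geq\frac{cRA2^j}\epsilon\,.
\]
Since $H\leq2A$, \eqref{eq:budget} gives $\ln(1/\lstar_Q)S_\alpha(Q)\leq CRA2^j$. We conclude as in part (i).
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:tradeoff} and Theorem~\ref{thm:slow}}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Theorem~\ref{thm:upper} with $\epsilon=C/\rho$ gives the upper bound. Suppose that a family satisfying the memory constraint has efficiency below $1+\epsilon$, with $\epsilon\leq\epsilon_0$. For small $\alpha$, Theorem~\ref{thm:lower}(i) gives an alternative with $\E_Q[M]\geq cS_\alpha(Q)/(2\epsilon)$ and $\Lambda_Q\leq\ln^2(3e/\kappa^2)$. Hence, $\epsilon\geq c/\rho$, which proves the lower bound. For the last claim, apply Theorem~\ref{thm:upper} with $\epsilon(\alpha)\to0$ so slowly that $\alpha\leq\alpha_0(\mu_0,\epsilon(\alpha))$ and $C/\epsilon(\alpha)\leq\rho(\alpha)$ for all small $\alpha$.
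\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
(i) For $j=1,2,\ldots$ and each sign $\pm$, run an integer counter that starts at zero and moves by $\pm\operatorname{sign}(Z)$ with probability $|Z|$. When it reaches $2^j$, reject with probability $\alpha_j:=\alpha/(4j^2)$, and otherwise reset it to zero. When it reaches $-2^j$, pass to the next counter. Numbering the states in this order gives $M\leq2^{j+3}$ if the last counter has index $j$.

Under the conditional-mean null, the counter is a martingale between resets, so each attempt reaches $2^j$ with probability at most $1/2$. The expected number of visits to $2^j$ is at most 1, and the total error probability is at most $2\sum_j\alpha_j\leq\alpha$.

Under $Q$, every counter terminates almost surely. Let $\Delta:=|\E_Q[Z]|$ and $b:=|\ln(\E_Q[Z_+]/\E_Q[Z_-])|\in(0,\infty]$. The bound on $\ell_Q''$ gives $\lstar_Q\leq\Delta^2/(2\kappa^2v_Q)$, and hence
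\[
b\geq\frac{2\Delta}{\E_Q|Z|}\geq\frac{2\Delta}{\sqrt{v_Q}}\geq\kappa\sqrt{\lstar_Q}\,.
\]
For the right sign, the gambler's ruin odds of reaching $2^j$ before $-2^j$ are $\exp(b2^j)$. So, the machine passes index $j$ with probability at most $\exp(-b2^j)/\alpha_j$.

Let $H:=A+\LL(\lstar_Q)\geq\ln2$, and let $j_0$ be the least $j\geq1$ with $2^j\geq C_0S_\alpha(Q)$, where $C_0\geq3$. Then, $\ln j_0\leq C(H+\ln C_0)$. If $C_0$ is large in terms of $\mu_0$, the probability of passing index $j_0+n$ is at most
\[
\exp\left(A+\ln4+2\ln(j_0+n)-\kappa C_02^nH\right)\leq4^{-n}\qquad(n\geq0)\,.
\]
This proves power one and $\E_Q[M]\leq40\cdot2^{j_0}\leq CS_\alpha(Q)$, where we used $S_\alpha(Q)\geq c$.

(ii) Consider a finite Markov chain with $n$ non-absorbing states, from each of which absorption is certain. By the forest formula~\citep[Chapter~6, Lemma~3.3]{FreidlinW12}, each absorption probability is a ratio of two homogeneous polynomials of degree $n$ in the transition probabilities, with nonnegative coefficients.

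Let $P:=P_\kappa$ and $Q:=Q_{\kappa,u}$. Passing from $P$ to $Q$ multiplies each transition probability of the machine by a factor in $[1-u,1+u]$. So, it changes such an absorption probability by a factor of at most $((1+u)/(1-u))^n\leq e^{3un}$ in either direction. The event $\{\tau<\infty,\ M\leq m\}$ is of this form with $n\leq m$. To see this, merge into one absorbing state all states above $m$, together with all states from which rejection is impossible without exceeding $m$. Recording whether a second threshold $m'$ has been exceeded gives the same conclusion for $\{\tau<\infty,\ m'<M\leq m\}$, with $n\leq2m$.

Now, let $H:=A+\ln R$, and define
\[
u_i:=e^{-R/2}H^{1-i},\qquad Q_i:=Q_{\kappa,u_i},\qquad m_i:=\frac H{24u_i},\qquad m_0:=0,
\]
for all $i\geq1$ with $u_i\geq e^{-3R/4}$. There are at least $R/(4\ln H)$ such indices. Each has $Q_i\in\cQ^R$ and $m_i\geq cS_\alpha(Q_i)$.

Suppose that $\Pr_{Q_i}\{M\leq m_i\}\geq1/2$ for all $i$. Power one and validity give $\Pr_{Q_i}\{M\leq m_{i-1}\}\leq\alpha e^{3u_im_{i-1}}\leq\alpha e^{1/8}\leq1/4$. Hence, the disjoint events $\{\tau<\infty,\ m_{i-1}<M\leq m_i\}$ have probability at least $1/4$ under $Q_i$, and at least $e^{-6u_im_i}/4=e^{-H/4}/4$ under $P$. Summing gives
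\[
\alpha\geq\frac{Re^{-H/4}}{16\ln H},\qquad\text{that is,}\qquad e^{3H/4}\leq16\ln H\,.
\]
This is false for small $\alpha$, which completes the proof.
\end{proof}

\end{document}
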